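\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\I{\mathcal{I}}
\def\D{\mathcal{D}}
\def\Da{\mathcal{D}^{\mathrm{a}}}
\def\Dp{\mathcal{D}^{\mathrm{p}}}

\begin{document}
\title{How far can learning enlarge the domain of robust adaptive NMPC? Sharp bounds for quadratic rings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The guarantees of tube-based robust adaptive nonlinear Model Predictive Control (NMPC) cover initial states that are feasible before anything has been learned. We determine how far any controller can enlarge this set for rings of $n$ quadratic terms with unknown coefficients, no linear state terms, $m$ directly actuated states, and disturbances of amplitude $\epsilon\leq1$. The radius of the largest ball from which the state can be kept bounded is found up to a factor independent of the disturbance and parameter bounds. When finite, it grows as $\epsilon^{-\gamma}$, and we give $\gamma$ exactly for every placement of the inputs. The upper bound is explicit and applies to all deterministic causal controllers. For small $\epsilon$ and in the absence of constraints, it is matched by set membership estimation with a planned probing signal. With an input at every $\ell$th state, the radius is infinite if $\ell\leq3$, and otherwise $\gamma$ is of order $\ell4^{-\ell}$, uniformly in $n$. For controllers that do not probe, the radius is finite whenever $n\geq4$, and the optimal exponent is of order $2^{-n-\ell}$.
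\end{abstract}

\begin{IEEEkeywords}
adaptive control, nonlinear model predictive control, dual control, fundamental limits
\end{IEEEkeywords}

\section{Introduction}
Robust adaptive Model Predictive Control (MPC) combines a tube, which contains all trajectories of an uncertain model, with an estimator that shrinks the set of possible parameters~\cite{Lor19,Lu21,Koh21}. Buerger and Cannon~\cite{BC26} give a convex algorithm of this kind for nonlinear systems, prove recursive feasibility and input-to-state practical stability, and test it on underactuated models with uncertain quadratic terms. Their guarantees assume that the first online problem is feasible. That problem uses the prior parameter set, so learning contributes nothing to the certified set of initial states. Dual controllers excite the system in order to learn~\cite{Mes18}, and one might hope that they could remove this restriction, at least for unconstrained systems that are globally stabilizable once the parameters are known.

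Superlinear growth is known to limit adaptation in discrete time. Guo~\cite{Guo97} showed that the scalar system $y_{t+1}=\theta y_t^b+u_t+w_t$ with Gaussian noise is globally stabilizable if and only if $b<4$. Li and Xie~\cite{LX06} obtained the same threshold for bounded disturbances, and Li, Xie and Guo~\cite{LXG06} gave a polynomial criterion for several parameters. These two papers are the closest to ours, and our adversary uses their idea of maintaining a set of unfalsified parameters. Later work treats higher order scalar systems~\cite{Ma08}, unknown input gains, using active identification~\cite{Liu26a}, and fully actuated nonparametric vector systems~\cite{Liu26b}. In the scalar stochastic problem with known input gain, feedback based on least squares reaches the stabilizability threshold~\cite{LL13}, and for a scalar linear plant probing from rest increases the worst-case peak~\cite{Ho26}. The nonlinear results decide whether global stabilization is possible. We are not aware of matching bounds on the set of initial states that remains when it is not.

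This note provides such bounds for a subfamily of the test models of~\cite{BC26}: the quadratic terms form a ring, the linear state terms vanish, and each input acts on one state. We find the radius of the largest ball from which some deterministic causal controller keeps the state bounded. We do the same for passive controllers, which apply an input only when there is a term to cancel. Whenever it is finite, each radius is of exact order $\epsilon^{-\gamma}$ as the disturbance bound $\epsilon$ tends to zero, and $\gamma$ is given by sums over lattice paths (Theorem~\ref{thm:main}). The upper bounds hold with or without constraints. The controllers that match them are unconstrained.

Two consequences concern~\cite{BC26} directly. First, no algorithm can make its guarantees global on this model class. For a ring with eight states, two equally spaced inputs, and uncertainty bounds of the size used in~\cite{BC26}, zero input achieves radius $0.94$ and no controller exceeds $1.41$, although the radius is infinite if the parameters are known. Second, substantial gains in large rings require probing. The passive exponent decreases exponentially with the state dimension for every input placement, whereas with equally spaced inputs the optimal exponent is determined, within a factor of two, by the spacing (Theorem~\ref{thm:closed}).

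Section~\ref{sec:problem} defines the problem. Sections~\ref{sec:paths} and~\ref{sec:info} introduce the lattice path sums and the quantities that measure learning. Section~\ref{sec:adversary} constructs the adversary and Section~\ref{sec:control} the controllers. The theorems are in Section~\ref{sec:domain}, followed by numerical values in Section~\ref{sec:numerical} and conclusions in Section~\ref{sec:conclusion}.

\textit{Notation:} The $i$th component of $x_t$ is $x_{t,i}$ and the $i$th unit vector is $\hat e_i$. Component indices, called nodes, are taken modulo $n$. We write $m\mid k$ if $m$ divides $k$. Logarithms are natural.

\section{Control problem}\label{sec:problem}
For a power $b\geq2$, consider the system
\begin{equation}\label{eq:system}
x_{t+1,i}=\theta_i|x_{t,i-1}|^b+u_{t,i}+w_{t,i},\quad i=1,\ldots,n,
\end{equation}
whose state is measured exactly. Here $u_{t,i}=0$ unless $i$ belongs to a set $\I$ of $m\geq1$ actuated nodes. The unknown constant parameter and the disturbance satisfy
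\[
\theta\in\Theta_0=[1-\delta,1+\delta]^n,\qquad \|w_t\|_\infty\leq\epsilon,
\]
where $0<\delta\leq\frac12$ and $0<\epsilon\leq1$ throughout. For $b=2$ this is the model of~\cite[Sec.~IX]{BC26} with $A=0$, $j_i=i-1$, and unit vectors as the columns of $B$.

For any node $i$, let $\ell_i$ be the least positive integer such that $i^+=i+\ell_i$ is actuated. The largest gap between inputs is $\ell=\max_i\ell_i$. If $\theta$ is known, cancelling the nonlinear terms at the actuated nodes makes the state independent of $x_0$ after $\ell$ steps, and hence bounded.

\begin{definition}\label{def:domain}
A \emph{policy} is a sequence of maps $u_t=\pi_t(x_0,\ldots,x_t)$. It is \emph{passive} if $u_{t,i}=0$ whenever $x_{t,i-1}=0$. The domain $\Da$ is the set of $x_0$ for which some policy ensures $\sup_t\|x_t\|_\infty<\infty$ for every admissible parameter and disturbance sequence. The domain $\Dp$ is defined in the same way using passive policies.
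\end{definition}

The certainty equivalent law $u_{t,i}=-\hat\theta_{t,i}|x_{t,i-1}|^b$ is passive for any estimator $\hat\theta_t$, whereas a law with added dither is not. We treat the two domains together by letting
\[
(\D,q)=(\Da,1)\quad\text{or}\quad(\D,q)=(\Dp,n),
\]
and we study the radius $R=\inf\{\|x\|_\infty:x\notin\D\}$. No practical stability bound can hold for an initial state outside $\Da$, and constraints can only reduce the domains.

\section{Lattice path sums}\label{sec:paths}
A large initial value at node $i$ travels around the ring at one node per time step. An input can cancel it accurately only if signals of comparable size have already passed through the same term. Those signals need precursors of their own further downstream. The sums in this section account for all such chains of precursors.

Fix a node $i$ and let $T_1<T_2<\cdots$ be the positive integers $T$ with $i+T\in\I$, so that $T_1=\ell_i$. Define
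\[
i_k=i+T_k,\quad d_k=T_{k+1}-T_k,\quad \sigma_k=\lceil T_k/q\rceil,
\]
and $\omega=n/q$. Then $i_k^+=i_{k+1}$, $d_k=\ell_{i_k}$, $T_{k+m}=T_k+n$, and
\begin{equation}\label{eq:periodic}
\sigma_{k+m}=\sigma_k+\omega,\qquad 1\leq\sigma_1\leq\cdots\leq\sigma_m\leq\omega .
\end{equation}

\begin{definition}\label{def:paths}
A \emph{path} of length $k\geq0$ is an integer sequence $0\leq s_1\leq\cdots\leq s_k$ with $s_j<\sigma_j$ for all $j$. Let $N_k$ be the number of paths of length $k-1$, so that $N_1=1$. Let $c_k=N_kb^{T_1-T_k}$ and
\[
\alpha=\sum_{k\geq1}c_k,\quad
\beta=\sum_{k\geq1}c_kb^{-d_k},\quad
\kappa=\sum_{k\geq1,\ m\mid k}c_kb^{-d_k}.
\]
These quantities depend on $i$ and $q$, but not on $\epsilon$ or $\delta$.
\end{definition}

\begin{lemma}\label{lem:compare}
Let $H_k(s)\geq0$ be given for $1\leq k\leq K+1$ and $0\leq s\leq\sigma_k$. If
\begin{equation}\label{eq:recursion}
H_k(s)\geq H_k(s+1)+b^{-d_k}H_{k+1}(s)
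\end{equation}
for all $k\leq K$ and $s<\sigma_k$, then $H_1(0)\geq\sum_{k=1}^Kc_kH_k(\sigma_k)$. If all of the inequalities~\eqref{eq:recursion} are reversed, then
\[
H_1(0)\leq\sum_{k=1}^Kc_kH_k(\sigma_k)+c_{K+1}\max_sH_{K+1}(s).
\]
\end{lemma}

\begin{proof}
Summing~\eqref{eq:recursion} gives
\[
H_k(s)\geq H_k(\sigma_k)+b^{-d_k}\sum_{s'=s}^{\sigma_k-1}H_{k+1}(s').
\]
Applying this $K$ times, starting from $H_1(0)$, we obtain
\[
H_1(0)\geq\sum_{k=1}^Kc_kH_k(\sigma_k)+b^{T_1-T_{K+1}}\sum H_{K+1}(s_K),
\]
where the last sum is over the $N_{K+1}$ paths of length $K$. The same calculation holds with the inequalities reversed.
\end{proof}

\begin{lemma}\label{lem:converge}
The sum $\alpha$ is finite if and only if
\begin{equation}\label{eq:cond}
b^n\geq\frac{(m+\omega)^{m+\omega}}{m^m\omega^\omega},
\end{equation}
and in this case $0<\kappa\leq1-1/\alpha$.
\end{lemma}

\begin{proof}
Suppose~\eqref{eq:cond} holds and let $\lambda=\omega/(m+\omega)$. Then $H_k(s)=\lambda^s(1-\lambda)^kb^{T_k}$ satisfies~\eqref{eq:recursion} with equality. Increasing $k$ by $m$ multiplies $H_k(\sigma_k)$ by $\lambda^\omega(1-\lambda)^mb^n\geq1$. Hence $\inf_kH_k(\sigma_k)>0$, and Lemma~\ref{lem:compare} gives $\alpha<\infty$.

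Suppose~\eqref{eq:cond} fails. We use the cycle argument of~\cite{DM47}. Consider the arrangements of $Km$ steps of size $\omega/m$ and $K\omega$ steps of size $-1$. Each has a cyclic shift with non-negative partial sums, obtained by starting after a minimal partial sum. An arrangement with non-negative partial sums is determined by the numbers $s'_j\leq(j-1)\omega/m$ of negative steps preceding the $j$th positive step. Since $\sigma_{m+j}>\lceil j/m\rceil\omega$ by~\eqref{eq:periodic}, $m$ zeros followed by $s'$ form a path. Therefore
\[
c_{(K+1)m+1}\geq\frac{b^{-(K+1)n}}{K(m+\omega)}\binom{K(m+\omega)}{Km},
\]
which tends to infinity with $K$ by Stirling's formula.

Finally, let $\alpha<\infty$. Give each path of length $k-1$ the weight $b^{T_1-T_k}$, so that the total weight is $\alpha$, and note that $\kappa=\sum_{K\geq1}N_{Km}b^{-Kn}>0$. From a path $s$ of length $Km-1$ and any path $s'$, form the sequence
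\[
(s,\ \sigma_{Km}-1,\ \sigma_{Km}-1+s'_1,\ \sigma_{Km}-1+s'_2,\ \ldots).
\]
By~\eqref{eq:periodic}, its entry in position $Km+j$, $j\geq1$, is at most $\sigma_{Km+j}-2$. So it is a nonempty path, and $Km$ is the last position $j$ at which its entry equals $\sigma_j-1$. The construction is therefore injective. The new path has $b^{-Kn}$ times the weight of $s'$, and summing the weights gives $\kappa\alpha\leq\alpha-1$.
\end{proof}

When~\eqref{eq:cond} holds we can thus define, for each node $i$,
\begin{gather}
\gamma_i=b^{-\ell_i}\Bigl(\frac{\alpha-\beta}{1-\kappa}-1\Bigr),\quad
\nu_i=b^{-\ell_i}\Bigl(\frac{\beta}{1-\kappa}+1\Bigr),\label{eq:exponents}\\
r_i=(2/\epsilon)^{\gamma_i}\,\delta^{-\nu_i}.\label{eq:radius}
\end{gather}
Since $N_k\geq1$, a telescoping sum gives $\alpha-\beta\geq1$, so $\gamma_i>0$.

\section{Measures of excitation}\label{sec:info}
Let $p=\epsilon/(2\delta)$, so that $p\geq\epsilon$. For $j\in\I$, the regressor of $\theta_j$ and its running maximum are
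\[
\phi_{t,j}=|x_{t,j-1}|^b,\qquad P_{t,j}=\max\{p,\phi_{0,j},\ldots,\phi_{t-1,j}\},
\]
with $P_{0,j}=p$. We express these in terms of the initial state and the actuated states. For each node $i$, and for $j\in\I$, define
\begin{align*}
G_i&=\log\max\{1,|x_{0,i}|^{b^{\ell_i}}/p\},\\
X_{0,j}&=\max_{i:\,i^+=j^+}(pe^{G_i})^{b^{-\ell_j}},\\
X_{t,j}&=\max\{X_{t-1,j},|x_{t,j}|\},\quad t\geq1 .
\end{align*}
Note that $X_{0,j}\geq\epsilon^{1/2}$.

\begin{lemma}\label{lem:propagate}
Let $\Lambda=4^{b^\ell}$. For all $t\geq0$, all nodes $i$ and all $j\in\I$, the ratios
\[
\frac{\max\{p,\phi_{t+\ell_i-1,i^+}\}}{\max\{p,|x_{t,i}|^{b^{\ell_i}}\}}
\quad\text{and}\quad
\frac{P_{t+\ell_j,j^+}}{(X_{t,j})^{b^{\ell_j}}}
\]
lie in $[\Lambda^{-1},\Lambda]$. They equal $1$ if every unactuated node has parameter $1$ and zero disturbance.
\end{lemma}

\begin{proof}
Let $\psi_\tau=\max\{p,|x_{t+\tau,i+\tau}|^{b^{\ell_i-\tau}}\}$, so that the first ratio is $\psi_{\ell_i-1}/\psi_0$. An unactuated step $y'=\vartheta|y|^b+w$ with $\vartheta\in[\frac12,\frac32]$ satisfies
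\[
|y'|\leq4\max\{|y|^b,\epsilon\},\qquad |y|^b\leq4\max\{|y'|,\epsilon\}.
\]
Raising these to the power $a=b^{\ell_i-\tau-1}$ and using $\epsilon^a\leq p$ gives $\psi_{\tau+1}/\psi_\tau\in[4^{-a},4^a]$ for $\tau\leq\ell_i-2$. The first claim follows because $b+\cdots+b^{\ell_i-1}\leq b^\ell$. For the second ratio, apply the first claim at time $0$ to the nodes $j,\ldots,j^+-1$ and at times $1,\ldots,t$ to node $j$, and take maxima. If $\vartheta=1$ and $w=0$ in each step, then $\psi_\tau$ is constant.
\end{proof}

\begin{lemma}\label{lem:data}
If~\eqref{eq:cond} holds, then for every node $i$ and $E>0$,
\begin{multline}\label{eq:data}
\sum_{k\geq1}c_k\log\frac{X_{0,i_k}}{E}-G_i\\
\geq(1-\kappa)\Bigl(\log\frac{r_i^{b^{\ell_i}}}{p}-G_i\Bigr)-\alpha\log\frac{2E}{\epsilon},
\end{multline}
with equality if $x_0$ is a multiple of $\hat e_i$.
\end{lemma}

\begin{proof}
We have $i_k^+=i^+$ exactly when $m\mid k$. Hence $b^{d_k}\log X_{0,i_k}$ is at least $\log p+G_i$ if $m\mid k$ and at least $\log p$ otherwise, with equality if $x_0$ is a multiple of $\hat e_i$. The left side of~\eqref{eq:data} is correspondingly at least, or equal to, $\beta\log p-\alpha\log E-(1-\kappa)G_i$. It remains to note that \eqref{eq:exponents}--\eqref{eq:radius} give $(1-\kappa)\log(r_i^{b^{\ell_i}}/p)=\alpha\log(2/\epsilon)+\beta\log p$.
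\end{proof}

\section{Worst-case parameters and disturbances}\label{sec:adversary}

\begin{lemma}\label{lem:adversary}
If~\eqref{eq:cond} holds and $|r|>r_i$, then $r\hat e_i\notin\D$.
\end{lemma}

\begin{proof}
Let $x_0=r\hat e_i$ and fix a policy, which is passive if $\D=\Dp$. We construct an admissible trajectory and show that it can be bounded only if $|r|\leq r_i$.

Give the unactuated nodes parameter $1$ and zero disturbance. For each $j\in\I$ we maintain a closed interval $J_{t,j}$ of length $\epsilon/P_{t,j}$, starting from $J_{0,j}=[1-\delta,1+\delta]$. Once $u_t$ is given, let $\vartheta$ be an endpoint of $J_{t,j}$ that maximizes $|\vartheta\phi_{t,j}+u_{t,j}|$, and set $x_{t+1,j}=\vartheta\phi_{t,j}+u_{t,j}$. Then
\begin{equation}\label{eq:push}
|x_{t+1,j}|\geq\frac{\epsilon}{2}\,\frac{\phi_{t,j}}{P_{t,j}} .
\end{equation}
Let $J_{t+1,j}$ be the subinterval of $J_{t,j}$ with endpoint $\vartheta$ and length $\epsilon/P_{t+1,j}$. The nested intervals have a common point $\theta_j$. With this constant parameter, the trajectory is generated by the disturbances $w_{t,j}=(\vartheta-\theta_j)\phi_{t,j}$, which satisfy $|w_{t,j}|\leq\epsilon\phi_{t,j}/P_{t+1,j}\leq\epsilon$.

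Let $h_{t,j}=\log(2X_{t,j}/\epsilon)>0$, and put $h_{t,j}=h_{0,j}$ for $t<0$. For $t\geq1$ and $j\in\I$ we claim that
\begin{equation}\label{eq:sub}
h_{t,j}\leq h_{t-1,j}+b^{-\ell_j}h_{t+\ell_j,j^+}.
\end{equation}
This is clear if $X_{t,j}=X_{t-1,j}$. Otherwise $|x_{t,j}|=X_{t,j}$, and~\eqref{eq:push} with the equality case of Lemma~\ref{lem:propagate} gives
\[
X_{t+\ell_j,j^+}\geq|x_{t+\ell_j,j^+}|\geq\frac\epsilon2\Bigl(\frac{X_{t,j}}{X_{t-1,j}}\Bigr)^{b^{\ell_j}},
\]
which is~\eqref{eq:sub}.

If the policy is passive, induction on $t$ shows that $x_{t,j}=0$ unless $j=i+t$ modulo $n$. In that case $h_{t-1,i_k}=h_{t-n,i_k}$ whenever $t\equiv T_k$ modulo $n$. For both choices of $(\D,q)$, it follows that
\[
H_k(s)=h_{T_k-qs,\,i_k}
\]
satisfies~\eqref{eq:recursion} reversed, with $H_k(\sigma_k)=h_{0,i_k}$.

The nodes strictly between $i$ and $i_1$ start at zero, so $P_{T_1-1,i_1}=p$, while $\phi_{T_1-1,i_1}=|r|^{b^{\ell_i}}$. Thus~\eqref{eq:push} and $h>0$ give $H_1(0)\geq G_i$. If the trajectory is bounded, then so is $H$. Since $c_K\to0$, Lemma~\ref{lem:compare} then yields
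\[
G_i\leq\sum_{k\geq1}c_k\log(2X_{0,i_k}/\epsilon).
\]
By the equality case of Lemma~\ref{lem:data} with $E=\epsilon/2$, and because $\kappa<1$, this implies $G_i\leq\log(r_i^{b^{\ell_i}}/p)$. Hence $|r|\leq r_i$.
\end{proof}

\section{Set membership control laws}\label{sec:control}
For $j\in\I$, let $\hat\theta_{t,j}$ be the midpoint of the interval of all $\vartheta\in[1-\delta,1+\delta]$ satisfying
\[
|x_{\tau+1,j}-u_{\tau,j}-\vartheta\phi_{\tau,j}|\leq\epsilon,\quad 0\leq\tau<t .
\]
Then $|\hat\theta_{t,j}-\theta_j|\leq\epsilon/P_{t,j}$. We use the control law
\begin{equation}\label{eq:law}
u_{t,j}=-\hat\theta_{t,j}\phi_{t,j}+v_{t+1,j},
\end{equation}
where the probing signal $v$ is chosen at time $0$. The law is passive if $v=0$. For any $v$ it ensures
\[
|x_{t+1,j}-v_{t+1,j}|\leq\epsilon\Bigl(1+\frac{\phi_{t,j}}{P_{t,j}}\Bigr)\leq2\epsilon\frac{P_{t+1,j}}{P_{t,j}} .
\]
From here on let
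\[
C=2\cdot48^{b^\ell},\qquad E=C\epsilon,\qquad g_{0,j}=\log(X_{0,j}/E).
\]
Since $2\epsilon\Lambda^2=3^{-b^\ell}E$, Lemma~\ref{lem:propagate} gives
\begin{align}
|x_{\ell_i,i^+}-v_{\ell_i,i^+}|&\leq Ee^{G_i},\label{eq:early}\\
|x_{t+\ell_j,j^+}-v_{t+\ell_j,j^+}|&\leq E\Bigl(\frac{X_{t,j}}{3X_{t-1,j}}\Bigr)^{b^{\ell_j}}\label{eq:late}
\end{align}
for all nodes $i$, all $j\in\I$ and all $t\geq1$. At the node $j^+$, the bound~\eqref{eq:early} covers times $1,\ldots,\ell_j$ and~\eqref{eq:late} covers all later times.

\begin{definition}\label{def:schedule}
A \emph{schedule} of duration $\bar t$ extends each $g_{0,j}$, $j\in\I$, to a nondecreasing sequence $g_{t,j}$ that is constant for $t\geq\bar t$, such that
\begin{align}
g_{\ell_i,i^+}&\geq G_i&&\text{for all nodes }i,\label{eq:sched1}\\
g_{t+\ell_j,j^+}&\geq b^{\ell_j}(g_{t,j}-g_{t-1,j})&&\text{for }j\in\I,\ t\geq1.\label{eq:sched2}
\end{align}
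\end{definition}

\begin{lemma}\label{lem:schedule}
Given a schedule, let $Y_{t,j}=Ee^{g_{t,j}}$, and set $v_{t,j}=2Y_{t,j}$ for $t\leq\bar t+n$ and $v_{t,j}=0$ afterwards. Then~\eqref{eq:law} keeps the state bounded, and $|x_{t,j}|\leq E$ for all $j\in\I$ and $t>\bar t+n$.
\end{lemma}

\begin{proof}
We show by induction on $t$ that
\begin{equation}\label{eq:sandwich}
Y_{t,j}\leq X_{t,j}\leq3Y_{t,j}\quad\text{for all }j\in\I .
\end{equation}
This holds at $t=0$. If it holds before time $t$, then \eqref{eq:early} and~\eqref{eq:sched1}, or \eqref{eq:late} and~\eqref{eq:sched2}, give $|x_{t,j}-v_{t,j}|\leq Y_{t,j}$. As $Y$ is nondecreasing, this proves the upper bound in~\eqref{eq:sandwich}, and also the lower bound if $t\leq\bar t+n$. At later times the lower bound persists because $Y$ is constant and $X$ is nondecreasing.

The actuated states are therefore bounded, and hence so are the others. For $t>\bar t$, \eqref{eq:sandwich} gives $X_{t,j}\leq3X_{t-1,j}$, and~\eqref{eq:late} yields the last claim.
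\end{proof}

\begin{lemma}\label{lem:sufficient}
Let $\epsilon<C^{-2}$ and suppose that, for some $K$,
\begin{equation}\label{eq:sufficient}
\sum_{k=1}^Kc_kg_{0,i_k}>G_i\quad\text{for every node }i .
\end{equation}
Then $x_0\in\D$, and a law of the form~\eqref{eq:law}, with $v=0$ if $\D=\Dp$, ensures $\|x_t\|_\infty\leq E$ for all $t>(K+2)n$.
\end{lemma}

\begin{proof}
The assumption on $\epsilon$ gives $E<\epsilon^{1/2}\leq X_{0,j}$, so $g_{0,j}>0$.

(i) Let $(\D,q)=(\Da,1)$. Starting from $g^{(0)}=0$, define for $t\geq0$
\[
g^{(k+1)}_{t,j}=g_{0,j}+b^{-\ell_j}\sum_{\tau=1}^{\min\{t,Kn\}}g^{(k)}_{\tau+\ell_j,j^+} .
\]
These arrays are non-negative, nondecreasing in $k$ and $t$, and constant for $t\geq Kn$. The array $g=g^{(K)}$ satisfies~\eqref{eq:sched2}, because $b^{\ell_j}(g_{t,j}-g_{t-1,j})$ is either zero or $g^{(K-1)}_{t+\ell_j,j^+}$.

Now expand $g^{(K)}_{T_1,i_1}$, writing the $k$th summation index as $\tau=T_k-s_k$. The cutoff $Kn$ has no effect since $T_k\leq kn$, so the sequences $(s_1,s_2,\ldots)$ that occur are exactly the paths of Definition~\ref{def:paths}. Thus $g_{\ell_i,i^+}$ is the left side of~\eqref{eq:sufficient}, and~\eqref{eq:sched1} holds. Lemma~\ref{lem:schedule} applies with $\bar t=Kn$.

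(ii) Let $(\D,q)=(\Dp,n)$ and $v=0$. Fix a node $i$. Define $\mu_k=\log(|x_{T_k,i_k}|/E)\in[-\infty,\infty)$ for $k\geq1$, and $\mu_{k-m}=g_{0,i_k}$ for $1\leq k\leq m$. By~\eqref{eq:early}, $\mu_1\leq G_i$.

Suppose that $\mu_1,\ldots,\mu_{K+1}$ are all positive. Since $X_{T_k-1,i_k}\geq Ee^{\mu_{k-m}}$, the bound~\eqref{eq:late} gives, for $k\leq K$,
\[
0<\mu_{k+1}\leq b^{d_k}\max\{0,\mu_k-\mu_{k-m}\},
\]
and hence $\mu_k\geq\mu_{k-m}+b^{-d_k}\mu_{k+1}$. Here $\sigma_k=\lceil k/m\rceil$ by~\eqref{eq:periodic}, so $H_k(s)=\mu_{k-ms}$ satisfies~\eqref{eq:recursion} with $H_k(\sigma_k)=g_{0,i_k}$. Lemma~\ref{lem:compare} and~\eqref{eq:sufficient} then give $\mu_1>G_i$, a contradiction.

So $\mu_k\leq0$ for some $k\leq K+1$. Whenever $\mu_k\leq0$ we have $X_{T_k,i_k}=X_{T_k-1,i_k}$, because $E<X_{0,i_k}$, and then~\eqref{eq:late} gives $\mu_{k+1}\leq0$. Every $x_{t,j}$ with $j\in\I$ and $t\geq1$ has the form $x_{T_k,i_k}$ for the node $i=j-t$.

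In both cases, therefore, $|x_{t,j}|\leq E$ for $j\in\I$ and $t>(K+1)n$. An unactuated step preserves this bound, since $\frac32E^b+\epsilon\leq\frac52\epsilon\leq E$. So it holds at all nodes after $n$ further steps.
\end{proof}

\section{Size of the domain}\label{sec:domain}

\begin{theorem}\label{thm:main}
Consider~\eqref{eq:system} with $b\geq2$, $0<\delta\leq\frac12$ and $0<\epsilon\leq1$, and let $(\D,q)$ be $(\Da,1)$ or $(\Dp,n)$.

(a) If~\eqref{eq:cond} holds, then
\begin{equation}\label{eq:upper}
R\leq\min_ir_i=\min_i\,(2/\epsilon)^{\gamma_i}\delta^{-\nu_i} .
\end{equation}
Moreover there is a constant $\chi>0$, independent of $\epsilon$ and $\delta$, such that for $\epsilon<C^{-2}$
\[
\{x:|x_i|<\chi r_i\text{ for all }i\}\subseteq\D .
\]
From each point of this box, a law~\eqref{eq:law} ensures $\|x_t\|_\infty\leq C\epsilon$ after a time that does not depend on $\theta$ or $w$. In particular, for fixed $\delta$ and $\epsilon\to0$, the radius $R$ is of exact order $\epsilon^{-\gamma}$ with $\gamma=\min_i\gamma_i$.

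(b) If~\eqref{eq:cond} fails, then $\D=\mathbb{R}^n$ for $\epsilon<C^{-2}$. For $\D=\Da$ this holds for all $\epsilon\leq1$.
\end{theorem}

\begin{proof}
(a) Lemma~\ref{lem:adversary} gives~\eqref{eq:upper}. Choose $\chi>0$ so that
\[
(1-\kappa)b^{\ell_i}\log(1/\chi)\geq\alpha\log(2C)
\]
for every node $i$. Let $\epsilon<C^{-2}$ and $|x_{0,i}|<\chi r_i$ for all $i$. If $G_i=0$, then $\sum_kc_kg_{0,i_k}>G_i$ because all $g_{0,j}$ are positive. If $G_i>0$, then $\log(r_i^{b^{\ell_i}}/p)-G_i>b^{\ell_i}\log(1/\chi)$, and the same inequality follows from Lemma~\ref{lem:data} with $E=C\epsilon$. Hence~\eqref{eq:sufficient} holds for large $K$, and Lemma~\ref{lem:sufficient} applies.

(b) By Lemma~\ref{lem:converge}, $\sum_kc_k=\infty$ for every node. If $\epsilon<C^{-2}$, then~\eqref{eq:sufficient} therefore holds for any $x_0$ once $K$ is large enough.

For $\D=\Da$ and arbitrary $\epsilon\leq1$, choose $M>0$ larger than all $g_{0,j}$ and $G_i$. Let $g'$ be the array $g^{(K)}$ in the proof of Lemma~\ref{lem:sufficient}, constructed with $M$ in place of each $g_{0,j}$, and set $g_{t,j}=g'_{t-1,j}$ for $t\geq1$. Then~\eqref{eq:sched1} holds, and so does~\eqref{eq:sched2} for $t\geq2$. For $t=1$, the left side of~\eqref{eq:sched2} is $M\sum_{k\leq K}c_k$, computed for the node $j$, and the right side does not depend on $K$. So $g$ is a schedule for large $K$, and Lemma~\ref{lem:schedule} applies.
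\end{proof}

Condition~\eqref{eq:cond} is a criterion of the same kind as those in~\cite{LX06,LXG06}, and for $n=1$ it reduces to $b\geq4$. For $b=2$ and $\D=\Da$ it states that $m/n$ is at most the root $f\approx0.2938$ of $(1+f)^{1+f}=2f^f$. For $b=2$ and $\D=\Dp$ it holds in all cases except $m=n\leq3$. We next evaluate the exponents.

\begin{theorem}\label{thm:closed}
Assume that~\eqref{eq:cond} holds for the domain considered.

(a) For $\Dp$ and any input placement, let $\xi$ be the least positive root of $\xi=1+b^{-n}\xi^{m+1}$. Then
\[
\nu_i=\sum_{k=1}^m\xi^kb^{-T_k},\qquad\gamma_i=(\xi-1)\nu_i ,
\]
and $b^{-n-\ell}\leq\gamma\leq22\,b^{-n-\ell}$.

(b) For $\Da$ and equally spaced inputs ($n=m\ell$), let $\zeta$ be the least positive root of $\zeta=1+b^{-\ell}\zeta^{\ell+1}$, and let $\bar\gamma=\zeta(1-b^{-\ell})-1$. Then, for every $m$,
\[
\bar\gamma/b\leq\gamma\leq\bar\gamma ,
\]
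and $\bar\gamma=(1+o(1))\,\ell b^{-2\ell}$ as $\ell\to\infty$. For $b=2$, \eqref{eq:cond} holds in this case exactly when $\ell\geq4$.
\end{theorem}

\begin{proof}
For integers $a\geq0$ and $L\geq1$, let $F_a(z)$ be the generating function, by length, of the integer sequences $0\leq s_1\leq s_2\leq\cdots$ with $s_j<a+(j-1)L$. Separating the sequences with $s_1=0$ gives $F_a=F_{a-1}+zF_{a+L}$ for $a\geq1$, and $F_0=1$. These relations determine all coefficients, so $F_a=F^a$, where $F=1+zF^{L+1}$ is the generalized binomial series~\cite[Secs.~5.4, 7.5]{GKP94}. Where it converges for $z>0$, its sum is the least positive root of this equation. That root is at most $1+1/L$, the maximizer of $(F-1)/F^{L+1}$.

(a) Here $\sigma_j=\lceil j/m\rceil$. Let $1\leq k\leq m$. For a path of length $k-1+Km$, let $s'_j$ be the number of its entries that are at least $K+1-j$. This is a bijection onto the sequences $0\leq s'_1\leq\cdots\leq s'_K$ with $s'_j<k+(j-1)m$. Taking $a=k$, $L=m$ and $z=b^{-n}$ gives
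\[
\sum_{K\geq0}c_{k+Km}=\xi^kb^{T_1-T_k}.
\]
With $S=\sum_{k=1}^m\xi^kb^{-T_k}$, the equation for $\xi$ now yields
\[
\alpha=b^{T_1}S,\quad \xi\beta=b^{T_1}S-1,\quad \kappa=\xi^mb^{-n}=1-1/\xi .
\]
Substitution in~\eqref{eq:exponents} gives $\nu_i=S$ and $\gamma_i=(\xi-1)S$. From $1\leq\xi\leq1+1/m$ we get $b^{-n}\leq\xi-1\leq4b^{-n}$ and $b^{-\ell_i}\leq S\leq2e\,b^{-\ell_i}$. Minimizing over $i$ proves the bounds on $\gamma$, since $8e<22$.

(b) Take $a=\ell_i\in\{1,\ldots,\ell\}$, $L=\ell$ and $z=b^{-\ell}$. Then $\alpha=\zeta^a$, $\beta=z\zeta^a$ and $0<\kappa\leq\beta$. The equation for $\zeta$ gives $1-z\zeta^\ell=1/\zeta$ and
\begin{equation}\label{eq:gammabar}
\bar\gamma=z\bigl((1-z)\zeta^{\ell+1}-1\bigr).
\end{equation}
For $a=\ell$, replacing $\kappa$ by $\beta$ in~\eqref{eq:exponents} therefore shows that $\gamma_i\leq\bar\gamma$. For any $a$, replacing $\kappa$ by $0$ shows that $\gamma_i\geq b^{-a}((1-z)\zeta^a-1)$. The function
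\[
y\mapsto(1-z)y^{\log_b\zeta}-1-\bar\gamma y/b
\]
is concave because $1\leq\zeta\leq2\leq b$. It vanishes at $y=b$ and, by~\eqref{eq:gammabar}, at $y=b^{\ell+1}$. It is thus non-negative at $y=b^a$, and so $\gamma_i\geq\bar\gamma/b$.

From $\zeta-1=z\zeta^{\ell+1}\leq4z$ we obtain $\zeta=1+z+O(\ell z^2)$, and then~\eqref{eq:gammabar} gives $\bar\gamma=\ell z^2(1+O(\ell z))$. Finally, \eqref{eq:cond} reads $b^\ell\geq(\ell+1)^{\ell+1}/\ell^\ell$. For $b=2$ this fails at $\ell=1,2,3$, and it holds for $\ell\geq4$ because $2^\ell\geq e(\ell+1)$.
\end{proof}

\begin{remark}\label{rem:tube}
The tubes and terminal conditions of~\cite[Secs.~IV, VI]{BC26} bound the parameter error separately at each prediction step. A feasible tube at time $0$ therefore certifies boundedness even if $\theta$ varies with time in $\Theta_0$. Starting from $r\hat e_i$, an adversary with this freedom can use the interval $[1-\delta,1+\delta]$ at every step of the construction in Lemma~\ref{lem:adversary}, with $w=0$. It obtains
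\[
b^{-T_k}\log|x_{T_k,i_k}|\geq\log|r|+\sum_{j=1}^kb^{-T_j}\log\delta .
\]
The radius certified in this way is thus at most
\begin{equation}\label{eq:tube}
\min_i\delta^{-\sum_{k\geq1}b^{-T_k}},
\end{equation}
for any horizon and tube shape, and however small $\epsilon$ is. For equally spaced inputs this equals $\delta^{-1/(b^\ell-1)}$.
\end{remark}

\begin{remark}\label{rem:sets}
Lemma~\ref{lem:adversary} uses disturbances only at actuated nodes, so the results also hold if the disturbance is confined to those $m$ coordinates. Since $\gamma$ does not depend on $\delta$, the order $\epsilon^{-\gamma}$ is unchanged if $\Theta_0$ is any subset of $[\frac12,\frac32]^n$ with $(1,\ldots,1)$ in its interior, such as a simplex.
\end{remark}

\section{Numerical results}\label{sec:numerical}

\begin{table*}[t]
\caption{Exponents and upper bounds on the radius for quadratic rings with equally spaced inputs ($\epsilon=0.01$, $\delta=0.05$)}
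\label{table:values}
\centerline{\begin{tabular}{l|rrrrrr}
\hline
$(n,m)$ & $(2,1)$ & $(4,2)$ & $(6,2)$ & $(8,2)$ & $(8,4)$ & $(12,4)$\\
\hline
Tube certificate: bound~\eqref{eq:tube} & 2.72 & 2.72 & 1.54 & 1.23 & 2.72 & 1.54\\
Passive policies: bound~\eqref{eq:upper} & 63.3 & 3.22 & 1.56 & 1.23 & 2.74 & 1.54\\
All policies: bound on $R$ & $\infty$ & $\infty$ & $\infty$ & 1.41 & $\infty$ & $\infty$\\
\hline
Passive policies: exponent $\gamma$ & $0.5$ & $2.7\times10^{-2}$ & $2.3\times10^{-3}$ & $2.6\times10^{-4}$ & $1.3\times10^{-3}$ & $3.5\times10^{-5}$\\
All policies: exponent $\gamma$ & -- & -- & -- & $1.9\times10^{-2}$ & -- & --\\
\hline
\end{tabular}}
\end{table*}

Table~\ref{table:values} evaluates the formulas for $b=2$, using those state and input dimensions in~\cite[Table~I]{BC26} for which $m$ divides $n$. The values $\epsilon=0.01$ and $\delta=0.05$ correspond to the uncertainty levels used there. Bounds are rounded up, and the entries $\infty$ are exact by Theorem~\ref{thm:main}(b). Both $\Da$ and $\Dp$ have radius at least $0.94$, because the set $\|x\|_\infty\leq0.94$ is invariant under zero input.

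For $(n,m)=(8,2)$, the bound over all policies at an actuated node is at most $(2/\epsilon)^{0.0255}\delta^{-0.0684}$. It remains below $2$ even if $\epsilon$ is reduced from $10^{-2}$ to $10^{-8}$. For $(n,m)=(12,4)$ the two policy classes differ completely. No passive policy exceeds radius $1.54$, whereas the probing law~\eqref{eq:law} keeps the state bounded from every initial condition.

\section{Conclusion}\label{sec:conclusion}
For rings of uncertain quadratic terms, we have determined the order of the largest radius that learning can secure as the disturbance bound tends to zero, both with and without probing. The regional character of the guarantees in~\cite{BC26} is unavoidable for its model class. With sparse inputs or passive learning, the exponent that governs any possible gain is exponentially small in the input spacing or the state dimension, respectively.

These are worst-case limits for the class, and they do not describe the dense random matrices $A$ and $B$ in the experiments of~\cite{BC26}. The constants $C$ and $\chi$ have not been optimized, and the probing signals can be very large. The optimal radius under a prescribed bound on the probing amplitude, and the effect of linear coupling between the states, remain open.

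\end{document}
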